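# A Crowd of N People Can Be Worth Only log² N Samples to Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

DM-Count trains a crowd counting network with an Optimal Transport (OT) loss and a Total Variation (TV) loss. Its generalization bounds grow with the image size, although a convolutional network ought to benefit from larger images. We construct an example that limits how far these bounds can be improved. Each of $K$ training images contains $N$ dots and a random texture, and the network has a single weight, which multiplies the texture. Least squares between Gaussian smoothed maps learns this weight at the minimax rate $1/\sqrt{KN}$. We prove that the error of DM-Count is at least of order $1/(\sqrt K\log N)$, for every positive OT weight and every nonnegative TV weight. Without the TV loss this rate is exact, and we find the limit law. The results on DM-Count hold as $N\to\infty$, for exact OT or converged entropic OT with bounded regularization. They assume that the true weight is $O(1/(\sqrt K\log N))$ and that the number of pixels per person grows faster than $K\log N$. When the true weight is zero, Gaussian smoothing beats DM-Count even in excess OT risk.

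## 1 Introduction

Crowd counting datasets contain few images but many people. A single image may carry thousands of annotated dots, and a convolutional network applies the same weights around all of them. One therefore expects $K$ images with $N$ people each to act as roughly $KN$ training samples. Whether they do depends on the loss that compares the predicted density map with the dots.

Wang, Liu, Samaras and Hoai [1] proposed DM-Count, which replaces pixel-wise regression on Gaussian smoothed dots by a counting loss, an OT loss and a TV loss. They argued from generalization bounds that this improves on Gaussian smoothing. Their bounds give each of the $n$ pixels its own predictor, and the complexity terms for OT and TV carry a factor $n^2$. The natural way to improve them is to use weight sharing, in the hope of an error that decreases polynomially with the number of people per image.

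We show that no such improvement holds in general, even for a correctly specified network with one shared weight. Our contributions are as follows.

- We construct a model in which least squares between Gaussian smoothed maps attains the minimax error $1/\sqrt{KN}$.
- In this model, with a weak or absent signal, a fine pixel grid and OT solved to convergence, we prove that DM-Count has error at least of order $1/(\sqrt K\log N)$. An image is then worth at most order $\log^2N$ samples.
- Under the same assumptions, we find the limit law of the error. It shows that the lower bound is attained without the TV loss, and that the TV loss cannot improve on it.
- When the signal is absent, we show that Gaussian smoothing also has the smaller excess risk in the OT loss itself. On fine enough grids the ratio is at least of order $N/\log^2N$.

## 2 Previous Work

### 2.1 Crowd Counting Losses

Density map estimation was introduced in [2], and deep networks are commonly trained by least squares against Gaussian smoothed dots [3]. The Bayesian loss [4], DM-Count [1] and unbalanced OT losses [5] work with the dots directly. Frogner et al. [6] and Wang et al. [1] bound the excess risk of learning with an OT loss by Rademacher complexities. These are upper bounds, and they do not say how much information the loss extracts from one large image.

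### 2.2 Optimal Transport

Minimum Wasserstein estimators have been studied for a fixed model and a growing sample. Bernton et al. [7] obtain root-$N$ limit laws in dimension one. García Trillos et al. [8] show that, under regularity assumptions, these estimators are asymptotically optimal in their sensitivity to small displacements of the data. The closest idea to ours is due to Engquist et al. [9], who explain that quadratic OT acts like an $H^{-1}$ norm and so loses resolution in inverse problems. We are not aware of an earlier rate or limit law for a planar model that varies at the scale of the spacing between the data points.

Our proofs draw on random matching. The logarithm in the planar matching cost was found in [10]. The $H^{-1}$ linearization was proposed in [11], proved for the cost in [12], and extended to the optimal map in [13, 14]. We use the following result, where $W_2$ is the quadratic Wasserstein distance.

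**Matching theorem** (Ambrosio, Stra and Trevisan [12]). *If $\mu_N$ is the empirical measure of $N$ independent uniform points in $[0,1]^2$, then $\mathbb E\,W_2^2(\mu_N,\mathrm{Unif})=(1+o(1))\frac{\log N}{4\pi N}$.*

This estimate does not locate the minimizer of our loss. In units of the spacing between people, its error is $o(\log N)$, while the minimizer is decided by differences of order $1/(K\log N)$. Moreover, mass travels a distance of order $\sqrt{\log N}$, across many cells of the texture. Our main technical step is a two-sided estimate of the second derivative of the OT loss in this regime.

## 3 A One-Weight Model for Crowd Counting

**The Images.** Let $\Omega=[0,L]^2$ be divided into $N=L^2$ unit cells $Q_1,\dots,Q_N$. Each cell has $r\times r$ pixels, where $r\ge2$, so $n=Nr^2$. Draw independent uniform signs $\omega_1,\dots,\omega_N$, with average $\bar\omega$. The image is the centered texture
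$$X=\omega_j-\bar\omega\quad\text{on }Q_j .$$
We view $X$ both as a function on $\Omega$ and as a vector in $\mathbb R^n$.

**The Network and the Annotations.** The network is a $1\times1$ convolution,
$$f_\theta(X)=\frac Nn(\mathbf 1+\theta X),\qquad |\theta|\le\tfrac14 .$$
Given $X$, the dots $x_1,\dots,x_N$ are independent, and each falls on the center of pixel $p$ with probability $(1+\theta^*X_p)/n$. The annotation $\mathbf z$ records the number of dots in each pixel, so $\mathbb E[\mathbf z\mid X]=f_{\theta^*}(X)$. The training set consists of $K$ independent pairs $(X_m,\mathbf z_m)$. If $r^2/(KN)\to\infty$, all annotations are binary with probability tending to one.

The error in the weight is essentially the relative error of the density map, since
$$\|f_\theta(X)-f_{\theta^*}(X)\|_1=N|\theta-\theta^*|(1-\bar\omega^2).$$

**The Gaussian Smoothed Loss.** Let $\mathbf H$ be a discrete Gaussian filter with reflecting boundary and standard deviation at most $\sigma$ cells in each coordinate. Let $\tilde\theta$ minimize the squared Euclidean error
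$$\sum_m|\mathbf H\mathbf z_m-\mathbf Bf_\theta(X_m)|^2 .$$
The choice $\mathbf B=\mathbf I$ is the usual method, which smooths only the annotation. The choice $\mathbf B=\mathbf H$ smooths both maps.

**The Optimal Transport Loss.** For $\varepsilon\ge0$, let
$$\ell_{OT}(\mathbf z,\hat{\mathbf z})=\min_\gamma\sum_{p,p'}\Big(\gamma_{pp'}|p-p'|^2+\varepsilon\gamma_{pp'}\log\gamma_{pp'}\Big),$$
where $p,p'$ are pixel centers and $\gamma$ couples $\mathbf z/\|\mathbf z\|_1$ with $\hat{\mathbf z}/\|\hat{\mathbf z}\|_1$. The case $\varepsilon=0$ is the loss analyzed in [1], and $\varepsilon>0$ is the problem that the Sinkhorn algorithm solves. Measuring distance in pixels would only rescale $\varepsilon$ and the weight of this loss.

**The Overall Objective.** Let $\ell_{TV}$ be half the $\ell_1$ distance between the two normalized maps. The DM-Count estimator $\hat\theta$ is any minimizer of $\sum_m\ell(\mathbf z_m,f_\theta(X_m))$, where
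$$\ell(\mathbf z,\hat{\mathbf z})=\big|\|\mathbf z\|_1-\|\hat{\mathbf z}\|_1\big|+\lambda_1\ell_{OT}(\mathbf z,\hat{\mathbf z})+\lambda_2\|\mathbf z\|_1\ell_{TV}(\mathbf z,\hat{\mathbf z}).$$
The counting loss vanishes in our model. Giving the network a free scale factor would change nothing, because the counting loss would fit it exactly and the other two losses do not see it.

## 4 Generalization Bounds and Theoretical Analysis

We first state what Gaussian smoothing achieves and then turn to DM-Count. All proofs are in the supplementary material.

### 4.1 Error Bounds of Gaussian Smoothed Methods

**Theorem 1.** *Fix $\sigma\ge0$. There are constants $C_\sigma,c>0$ such that, for all sufficiently large $N$, all $K\ge1$ and all $r\ge2$:*

*a) if $\mathbf B=\mathbf H$, then $\mathbb E(\tilde\theta-\theta^*)^2\le C_\sigma/(KN)$ for every $|\theta^*|\le\frac14$. If $\mathbf B=\mathbf I$, the same bound holds at $\theta^*=0$;*

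*b) every estimator has mean squared error at least $c/(KN)$ for some $|\theta^*|\le(KN)^{-1/2}$.*

This theorem is elementary and serves as the benchmark. Smoothing only the annotation can introduce a bias when $\theta^*\ne0$, in line with the concern raised in [1]. Smoothing both maps removes it. The theorem allows $\sigma=0$, so the good rate comes from comparing the maps locally.

### 4.2 Error Bounds of DM-Count

**Assumption 1.** We let $N\to\infty$. The numbers $K\ge1$, $r$, $\varepsilon\ge0$, $\lambda_1>0$, $\lambda_2\ge0$ and $\theta^*$ are deterministic and may depend on $N$, subject to
$$\varepsilon=O(1),\qquad \frac{r^2}{K\log N}\to\infty,\qquad \theta^*=O\Big(\frac1{\sqrt K\log N}\Big).$$

The last condition covers an irrelevant texture, $\theta^*=0$. It also covers signals that are $\sqrt N/\log N$ times larger than the minimax error.

Below, $k$ ranges over nonzero pairs of nonnegative integers. With independent standard normal variables $G,G',(G_k)$, define
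$$V=\frac{16}{\pi^2}\sum_k\frac{G_k^2}{|k|^4},\qquad Z=\sqrt V\,G' .$$
Let $Z_K$ be $K^{-1/2}$ times a sum of $K$ independent copies of $Z$, independent of $G$. Its variance is $\mathbb EV\approx4.2$.

**Theorem 2.** *Under Assumption 1, put $\Delta=\sqrt K\log N\,(\hat\theta-\theta^*)$. Then:*

*a) for every $T>0$,*
$$\limsup_{N\to\infty}\ \mathbb P\Big(|\hat\theta-\theta^*|\le\frac{T}{\sqrt K\log N}\Big)\le\frac{\pi T}4;$$

*b) if $\lambda_2=0$, then $\sup_t|\mathbb P(\Delta\le t)-\mathbb P(Z_K\le t)|\to0$;*

*c) in general, put $\beta=2\pi\lambda_2N^{3/2}/(\lambda_1n)$. There are deterministic shifts $b$, equal to zero when $\lambda_2\theta^*=0$, such that for every bounded interval $I$,*
$$\mathbb P(\Delta\in I)-\mathbb P(Z_K+\beta G+b\in I)\to0 .$$
*In particular, $\mathbb P(|\Delta|\le T)\le\mathbb P(|Z_K|\le T)+o(1)$.*

Parts a) and b) give the exact rate. Within Assumption 1, DM-Count needs order $N/\log^2N$ images to reach the accuracy that Theorem 1 obtains from one image. Part c) shows that the TV loss adds only independent noise and a shift.

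The proof makes the following picture precise. The OT loss gives spatial frequency $k$ a weight proportional to $|k|^{-2}$. About $N$ frequencies carry comparable information on $\theta$, but an average with these weights has effective sample size
$$\frac{\big(\sum_{|k|\le L}|k|^{-2}\big)^2}{\sum_{|k|\le L}|k|^{-4}}\asymp\log^2N .$$
For instance, the left half of an image may by chance contain both more people and more positive texture. The network then uses the texture to save a long transport, at the price of a wrong density in every cell.

The condition on $r$ is needed in our proof because the loss places the predicted mass at pixel centers. If that mass is spread uniformly over each pixel, the same proof needs only $r\to\infty$.

### 4.3 The Excess Risk in the OT Loss

Theorems 1 and 2 of [1] evaluate the two methods in different losses. We can compare them in the loss that DM-Count optimizes. Let $\mathcal R(\theta)=\mathbb E\,\ell_{OT}(\mathbf z,f_\theta(X))$ on a fresh image, and let $\operatorname{Exc}(\theta)=\mathcal R(\theta)-\min\mathcal R$.

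**Theorem 3.** *Under Assumption 1 with $\theta^*=0$:*

*a) for every $T>0$, DM-Count satisfies*
$$\limsup_{N\to\infty}\ \mathbb P\Big(\operatorname{Exc}(\hat\theta)\le\frac{T^2}{4\pi K\log N}\Big)\le\frac{\pi T}4;$$

*b) for fixed $\sigma$ and either choice of $\mathbf B$, Gaussian smoothing satisfies*
$$\operatorname{Exc}(\tilde\theta)=O_{\mathbb P}\Big(\frac{\log N}{KN}+\frac1{r^2}\Big).$$

The bound in b) is of smaller order than the bound in a). When $r^2\ge KN$, their ratio is of order $N/\log^2N$. At $\theta^*=0$ the expected TV loss does not depend on $\theta$, so the same comparison holds for the overall DM-Count loss.

## 5 Conclusion

We have given a correctly specified one-weight model in which Gaussian smoothing obtains order $N$ effective samples from an image, while DM-Count obtains at most order $\log^2N$ under Assumption 1. Weight sharing therefore cannot turn the bounds of [1] into general bounds that decrease polynomially with the crowd size.

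The example concerns the density map; the total count is correct by construction. We have not treated a fixed nonzero $\theta^*$, a bounded number of pixels per person, or Sinkhorn iterations stopped before convergence. The implementation in [1] stops after 100 iterations, so our theorems do not describe its benchmark performance.

## Broader Impact

Density maps are used to judge where a crowd is congested. In our example a map with the correct total misestimates the number of people on the positive cells by order $N/(\sqrt K\log N)$. Local counts should be validated separately when they inform safety decisions.

---

# Supplementary Material: Proofs

## A Notation and Preliminary Estimates

Write $\langle f\rangle=N^{-1}\int_\Omega f$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Let $P$ send a point to the center of its pixel. Put
$$s=\theta^*,\qquad A=\frac{\log N}{4\pi},\qquad \tau=\frac1{\sqrt{\log N}},\qquad J=\frac L{\log^2N}.$$
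Let $\rho_\theta=1+\theta X\in[\frac12,\frac32]$, let $\nu_\theta=\rho_\theta\,dy/N$, and let $\mu=N^{-1}\sum_i\delta_{x_i}$. Fix $\varepsilon_0\ge1$ with $\varepsilon\le\varepsilon_0$. Throughout, $N$ is large. Outside Section B, Assumption 1 is in force and constants may depend on the constants in it. In particular, $s=O(1/\log N)$.

**Cosine expansions.** Let $e_k$ be the positive multiple of $\cos(\pi k_1y_1/L)\cos(\pi k_2y_2/L)$ with $\|e_k\|_2=1$. Its Neumann eigenvalue is $\Lambda_k=\pi^2|k|^2/N$. We have $|e_k|\le2$, $|\nabla e_k|^2\le4\Lambda_k$ and $|\nabla^2e_k|_{\rm op}\le2\Lambda_k$. Set
$$\hat f_k=\langle fe_k\rangle,\qquad \hat\mu_k=\int e_k\,d\mu,\qquad \xi_k=L\hat X_k,\qquad \eta_k=L\hat\mu_k .$$
We use three elementary facts.

**(F1)** For $|k|<L$, the functions $e_k\circ P$ are orthonormal and have mean zero, by discrete cosine orthogonality. Also
$$\xi_k=\alpha_kN^{-1/2}\sum_j\omega_je_k(c_j),\qquad 1-|k|^2/N\le\alpha_k\le1,$$
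where $c_j$ is the center of $Q_j$ and $\alpha_k$ is a product of two sinc factors. The vectors $(N^{-1/2}e_k(c_j))_j$ are orthonormal.

**(F2)** For deterministic $f$, the variable $\langle fX\rangle=N^{-1}\sum_j\omega_j\int_{Q_j}(f-\langle f\rangle)$ is a Rademacher sum with variance at most $\|f\|_2^2/N$.

**(F3)** The variance of a quadratic form in $\omega$ is at most twice the sum of its squared eigenvalues.

**Potentials.** Define
$$v=\nabla\sum_k\frac{\hat X_k}{\Lambda_k}e_k,\qquad \chi=\sum_{|k|\le J}\frac{\hat X_k}{\Lambda_k}e_k,\qquad g=\sum_{|k|\le J}\frac{\hat\mu_k}{\Lambda_k}e_k .$$
Then $-\operatorname{div}v=X$, and $v$ and $\nabla\chi$ are tangent to $\partial\Omega$. The Benamou–Brenier formula [15], applied to the path $\nu_\theta$ with velocity $v/\rho_\theta$, gives
$$W_2(\nu_\theta,\nu_0)\le2|\theta|\,\|v\|_2. \tag{1}$$
Let $U=W_2(\nu_0,\mu)$. Let $\kappa$ be the larger of $\sup|\nabla^2\chi|_{\rm op}$ and $\sup|\nabla^2g|_{\rm op}$.

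**Lemma 1.**

*a) $\mathbb E\|v-\nabla\chi\|_2^2=o(A)$ and $\mathbb E\big|\|v\|_2^2-A\big|=o(A)$.*

*b) $\mathbb E\|v\|_4^4+\mathbb E\|\nabla\chi\|_4^4=O(A^2)$, and $\|\nabla v\|_4\le C$.*

*c) $1\le\mathbb E\eta_k^2\le1+s^2$ for $|k|<L$, and $\mathbb E\|\nabla g\|_2^2=(1+o(1))A$.*

*d) $\mathbb E(U-\sqrt A)^4=o(A^2)$.*

*e) $\mathbb E\kappa^p=O(\log^{-p}N)$ for every fixed $p\ge1$.*

*Proof.* We use $\sum_{|k|\le R}(\pi|k|)^{-2}=(\log R)/(2\pi)+O(1)$.

a) By (F2), the modes $J<|k|\le L$ contribute $O(\log\log N)$ to $\mathbb E\|v-\nabla\chi\|_2^2$. The higher modes contribute at most $\|X\|_2^2/\pi^2$. By (F1) and (F3),
$$\|\nabla\chi\|_2^2=\sum_{|k|\le J}\frac{\xi_k^2}{\pi^2|k|^2}$$
has mean $(1+o(1))A$ and bounded variance. Finally, $\|v\|_2^2=\|\nabla\chi\|_2^2+\|v-\nabla\chi\|_2^2$.

b) Reflect evenly to the torus of side $2L$. The Calderón–Zygmund inequality gives $\|\nabla v\|_4\le C\|X\|_4$. The gradient of the torus Green function is at most $C$ divided by the distance to its pole. By scaling, neither constant depends on $L$. Thus $v(y)=\sum_j\omega_jv_j(y)$ with $|v_j(y)|\le C/(1+|y-c_j|)$, and $\mathbb E|v(y)|^2\le CA$. By (F2), also $\mathbb E|\nabla\chi(y)|^2\le4N^{-1}\sum_{|k|\le J}\Lambda_k^{-1}\le CA$. Khintchine's inequality gives the fourth moments.

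c) Each dot is marginally uniform on the pixel centers, so
$$\mathbb E\eta_k^2=1+(N-1)s^2\,\mathbb E\langle(e_k\circ P)X\rangle^2 .$$
Apply (F2), and sum $\|\nabla g\|_2^2=\sum_{|k|\le J}\eta_k^2/(\pi|k|)^2$.

d) Given $X$, generate each dot by rounding a point with law $\nu_s$. Couple these points optimally and independently with uniform points, at distances $d_i$. Let $U_0$ be the $W_2$ distance from $\nu_0$ to the empirical measure of the uniform points. Then
$$|U-U_0|\le1+\Big(N^{-1}\sum_id_i^2\Big)^{1/2}.$$
By (1), $\mathbb E[d_i^2\mid X]\le w:=4s^2\|v\|_2^2$. Since $d_i^2\le2N$, we get $\mathbb E(N^{-1}\sum d_i^2)^2\le\mathbb E(w^2+2w)=o(1)$.

The variable $U_0$ is $N^{-1/2}$-Lipschitz in its $2N$ coordinates. Each coordinate is an $L$-Lipschitz function of a standard normal variable. Gaussian concentration therefore gives $\mathbb E(U_0-\mathbb EU_0)^4\le C$. The matching theorem, rescaled to $\Omega$, gives $\mathbb EU_0^2=(1+o(1))A$. These estimates prove d).

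e) An entry of $\nabla^2\chi(y)$ or $\nabla^2g(y)$ equals $\langle h_yX\rangle$ or $\int h_y\,d\mu$, where $h_y$ is a combination of the $e_k$, $|k|\le J$, with coefficients bounded by $2$. Thus $\|h_y\|_2^2$, $\|h_y\circ P\|_2^2$ and $\|h_y\|_\infty$ are at most $CJ^2=CN/\log^4N$.

Apply Hoeffding's inequality to $\langle h_yX\rangle$ and to $\mathbb E[\int h_y\,d\mu\mid X]=s\langle(h_y\circ P)X\rangle$. Apply Bernstein's inequality to $\int h_y\,d\mu$ given $X$. Each entry then exceeds $1/\log N$ in absolute value with probability at most $Ce^{-c\log^2N}$. The entries and their Lipschitz constants in $y$ are always at most $CN$. A union bound over a net of spacing $N^{-2}$ finishes the proof. ∎

## B Proof of Theorem 1

The filter $\mathbf H$ is diagonal in the discrete cosine basis, fixes $\mathbf 1$, and has norm at most one. Its eigenvalue at $k$ is the kernel average of $\cos(\pi k_1d_1/L)\cos(\pi k_2d_2/L)$ over offsets $d$. This is at least $1-\sigma^2\Lambda_k/2$.

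a) Put $\Sigma=n^{-1}\sum_m|\mathbf BX_m|^2$. When $\Sigma>0$, the estimator is the projection onto $[-\frac14,\frac14]$ of
$$\frac1{N\Sigma}\sum_m(\mathbf H\mathbf BX_m)^\top\mathbf z_m .$$
Given the images, this variable has mean $\theta^*$ in both stated cases, and variance at most $3/(2N\Sigma)$.

For $|k|\le L/(\pi(1+\sigma))$, the eigenvalues of $\mathbf B$ are at least $\frac12$. Also $|\langle(e_k\circ P)X\rangle|\ge|\hat X_k|$, because averaging $e_k$ over a pixel multiplies its central value by a fixed factor in $(0,1]$. Hence
$$n^{-1}|\mathbf BX|^2\ge\frac1{4N}\sum_{|k|\le L/(\pi(1+\sigma))}\xi_k^2 .$$
By (F1) and (F3), the right side has mean at least some $2c_\sigma>0$ and variance $O(1/N)$. Chebyshev's inequality gives $\mathbb P(\Sigma<c_\sigma K)\le C_\sigma/(KN)$, and a) follows.

b) The Kullback–Leibler divergence of the training set under $\theta$ from the training set under $0$ is at most $KN\theta^2\,\mathbb E\|X\|_2^2\le KN\theta^2$. Apply Le Cam's two-point bound to $0$ and $(KN)^{-1/2}$. ∎

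## C The Second-Order Expansion of the OT Loss

For one image, define
$$W(\theta)=\min_\gamma\Big\{\int|x-y|^2\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu_\theta)\Big\},$$
where $\gamma$ couples $x\sim\mu$ with $y\sim\nu_\theta$. The semi-dual formula [16] is
$$W(\theta)=\max_w\Big\{\langle\Phi_w\rho_\theta\rangle+\int w\,d\mu\Big\},\qquad \Phi_w(y)=-\varepsilon\log\int e^{(w(x)-|x-y|^2)/\varepsilon}d\mu(x). \tag{2}$$
Here $w$ is a function on the atoms of $\mu$. For $\varepsilon=0$, read $\Phi_w(y)=\min_x(|x-y|^2-w(x))$.

By (2), $W$ is convex. So is
$$F(\theta)=W(\theta)+\varepsilon\langle\rho_\theta\log\rho_\theta\rangle,$$
and $0\le F(\theta)-W(\theta)\le\varepsilon_0\theta^2$.

**Lemma 2.** *Up to an additive term independent of $\theta$, the loss $\ell_{OT}(\mathbf z,f_\theta(X))$ differs from $F(\theta)$ by at most $r^{-2}$.*

*Proof.* The sum $\sum\gamma\log\gamma$ equals the KL term plus $\langle\rho_\theta\log\rho_\theta\rangle$ plus a constant. By (2) and its version for $P_\#\nu_\theta$, it suffices to bound $\langle(\Phi_w-\Phi_w\circ P)\rho_\theta\rangle$ uniformly in $w$.

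Write $\Phi_w=|y|^2-\Psi$, where $\Psi$ is convex with partial derivatives in $[0,2L]$. The term $|y|^2$ contributes $1/(6r^2)$. For a convex function on an interval of length $1/r$, the midpoint rule underestimates the integral by at most $1/(8r^2)$ times the increase of the derivative. Summing along rows and then columns gives $\langle\Psi-\Psi\circ P\rangle\le1/(2r^2)$. Each pixel contributes a nonnegative amount, and $\rho_\theta\le2$ is constant on pixels. So $\Psi$ contributes between $-r^{-2}$ and $0$. ∎

The next lemma is deterministic. Its error terms, which do not depend on $\theta$ or $\varepsilon$, are
$$D=\frac{(U+2\tau\|v\|_2)^2+\varepsilon_0\log(2\pi\log N)}{1-\varepsilon_0/\log N},$$
$$\delta^2=2\big[(1+\kappa)D-(1-3\tau)\|\nabla g\|_2^2+\tau\|v\|_2^2\big],$$
$$\mathcal E=\mathrm{err}(v)+2\|v-\nabla\chi\|_2^2+2\,\mathrm{err}(v-\nabla\chi)+16\kappa^2D,$$
where $\mathrm{err}(a)=\kappa\|a\|_2^2+3\delta\|a\|_4\|\nabla a\|_4$ for a vector field $a$. Step 2 below shows that the expression for $\delta^2$ is nonnegative.

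**Lemma 3.** *There is a mean-zero Lipschitz function $\Phi$, depending only on the dots and $\varepsilon$, such that:*

*a) $\|\nabla\Phi\|_2^2\le4D$ and $\|\nabla\Phi+2\nabla g\|_2\le2\delta$;*

*b) $|\hat\Phi_k+2\hat\mu_k/\Lambda_k|\le2D$ for every $k$;*

*c) for all $|\theta|\le\tau$,*
$$\big|W(\theta)-W(0)-\theta\langle\Phi X\rangle-\theta^2\|v\|_2^2\big|\le\theta^2\big(2\mathcal E+4\tau\|v\|_2^2\big).$$

*Proof.* First suppose $\varepsilon>0$, and fix $|\theta|\le\tau$. Let $w$ and $\gamma$ be optimal. Write $E_y$ and $\operatorname{Cov}_y$ for the conditional mean and covariance over $x$ given $y$. This conditional law is proportional to $e^{(w(x)-|x-y|^2)/\varepsilon}\mu(dx)$. Put $u(y)=E_y[x]-y$. Differentiation gives the standard identities (compare [17])
$$\nabla\Phi_w=-2u,\qquad \nabla E_y[\varphi(x)]=\frac2\varepsilon\operatorname{Cov}_y(\varphi,x),\qquad \mathbf I+\nabla u=\frac2\varepsilon\operatorname{Cov}_y(x,x). \tag{3}$$
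Let $\Phi$ be the optimal $\Phi_w$ at $\theta=0$, minus its mean.

*Step 1: the transport cost.* Put $D_\gamma=\int|x-y|^2d\gamma$. Every atom of $\mu$ has mass at least $1/N$, so every coupling has KL term at most $\log N$. Hence
$$D_\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu_\theta)\le W_2^2(\mu,\nu_\theta)+\varepsilon\log N .$$
For $t>0$ we have $\int e^{-|x-y|^2/t}d\nu_\theta(y)\le2\pi t/N$. The Gibbs variational inequality, applied for each $x$, gives
$$\mathrm{KL}(\gamma\,|\,\mu\otimes\nu_\theta)\ge\log\frac N{2\pi t}-\frac{D_\gamma}t .$$
Taking $t=\log N$ and using (1) yields $D_\gamma\le D$.

*Step 2: the displacement is close to a smooth field.* Taylor's formula gives
$$\int\nabla g(y)\cdot(x-y)\,d\gamma\ge\int g\,d(\mu-\nu_\theta)-\frac{\kappa D}2=\|\nabla g\|_2^2-\theta\langle\nabla g\cdot v\rangle-\frac{\kappa D}2 .$$
By Jensen's inequality and expansion of the square,
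$$\tfrac12\|u-\nabla g\|_2^2\le\int|x-y-\nabla g(y)|^2d\gamma\le(1+\kappa)D-(1-2\tau)\|\nabla g\|_2^2+2\tau\|\nabla g\|_2\|v\|_2 .$$
Thus $\|u-\nabla g\|_2^2\le\delta^2$. At $\theta=0$, this and Step 1 prove a). Also at $\theta=0$,
$$\Lambda_k\hat\Phi_k=\langle\nabla\Phi\cdot\nabla e_k\rangle=-2\int\nabla e_k(y)\cdot(x-y)\,d\gamma .$$
The last integral differs from $\hat\mu_k$ by at most $\Lambda_kD$, which proves b).

*Step 3: the second derivative is a projection.* The objective in (2) is smooth and affine in $\theta$. Its Hessian in $w$ is negative definite modulo constants. The implicit function theorem gives $W'(0)=\langle\Phi X\rangle$. Writing a variation of $w$ as $-2\varphi$, it also gives
$$\tfrac12W''(\theta)=\max_{\varphi=\varphi(x)}\Big\{2\langle X\,E_y\varphi\rangle-\frac2\varepsilon\langle\rho_\theta\operatorname{Cov}_y(\varphi,\varphi)\rangle\Big\}.$$
On functions of $(x,y)$, define a semi-inner product and its seminorm by
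$$[\varphi,\varphi']=\frac2\varepsilon\langle\operatorname{Cov}_y(\varphi,\varphi')\rangle,\qquad [\varphi]=[\varphi,\varphi]^{1/2}.$$
For a vector field $a$, put $l_a(x,y)=a(y)\cdot x$. Integration by parts and (3) give $\langle X\,E_y\varphi\rangle=[\varphi,l_v]$. Since $|\rho_\theta-1|\le2\tau$,
$$\frac\Pi{1+2\tau}\le\tfrac12W''(\theta)\le\frac\Pi{1-2\tau},\qquad \Pi=[l_v]^2-\min_{\varphi=\varphi(x)}[l_v-\varphi]^2. \tag{4}$$

*Step 4: the norm of $l_a$.* Let $a\in W^{1,4}$ be tangent to $\partial\Omega$. By (3) and integration by parts,
$$[l_a]^2=\langle a^\top(\mathbf I+\nabla u)a\rangle=\|a\|_2^2+\langle a^\top\nabla^2g\,a\rangle-\langle(u-\nabla g)\cdot\operatorname{div}(a\otimes a)\rangle .$$
Since $|\operatorname{div}(a\otimes a)|\le3|a||\nabla a|$, Step 2 gives
$$\big|[l_a]^2-\|a\|_2^2\big|\le\mathrm{err}(a). \tag{5}$$

*Step 5: $l_{\nabla\chi}$ is nearly a function of $x$.* Let $x,x'$ be conditionally independent given $y$. Put $d=x-y$, $d'=x'-y$ and
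$$\Xi(y)=\frac1{2\varepsilon}E_y\big[(|d|^2+|d'|^2)|d-d'|^2\big].$$
The gradient of $x\mapsto\chi(x)-\nabla\chi(y)\cdot x$ has length at most $\kappa|x-y|$. Its increment between $x$ and $x'$ is therefore at most $\kappa|d-d'|(|d|+|d'|)/2$. It follows that $[\chi(x)-l_{\nabla\chi}]^2\le\kappa^2\langle\Xi\rangle$.

To bound $\Xi$ uniformly in $\varepsilon$, use the identity
$$(|d|^2d-|d'|^2d')\cdot(d-d')=\tfrac12(|d|^2+|d'|^2)|d-d'|^2+\tfrac12(|d|^2-|d'|^2)^2 .$$
It implies
$$\operatorname{div}E_y[|d|^2d]=-4E_y|d|^2+\frac2\varepsilon\operatorname{tr}\operatorname{Cov}_y(|d|^2d,d)\ge-4E_y|d|^2+\Xi(y).$$
On $\partial\Omega$ the field $E_y[|d|^2d]$ has nonpositive outward component, because all dots lie in the convex set $\Omega$. The divergence theorem gives $\langle\Xi\rangle\le4\langle E_y|d|^2\rangle\le8D$. Hence
$$[\chi(x)-l_{\nabla\chi}]^2\le8\kappa^2D. \tag{6}$$

*Step 6: conclusion.* Take $\varphi=\chi$ in (4), and use
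$$[l_v-\chi]^2\le2[l_{v-\nabla\chi}]^2+2[l_{\nabla\chi}-\chi]^2 .$$
By (5) and (6), $|\Pi-\|v\|_2^2|\le\mathcal E$. For $\tau\le\frac14$, (4) then gives
$$\big|\tfrac12W''(\theta)-\|v\|_2^2\big|\le2\mathcal E+4\tau\|v\|_2^2 .$$
Integrating twice proves c).

Finally, let $\varepsilon\downarrow0$. The values $W(\theta)$ converge, since the KL term lies in $[0,\log N]$. The functions $\Phi$ have mean zero and are uniformly Lipschitz, so a subsequence chosen from the dots alone converges uniformly. Parts b) and c) pass to the limit, and a) follows by weak lower semicontinuity. ∎

**Lemma 4.** *We have $\mathbb ED^2=O(A^2)$. Each of $\mathbb E\delta^2$, $\mathbb E\big|\|\nabla g\|_2^2-A\big|$ and $\mathbb E\mathcal E$ is $o(A)$.*

*Proof.* Lemma 1 b), d) give $\mathbb E(D-A)^2=o(A^2)$. With Lemma 1 c), e), the leading terms in $\mathbb E\delta^2$ cancel. Since $\delta^2\ge0$, solving its definition for $\|\nabla g\|_2^2$ gives the next claim. For $a=v$ and $a=v-\nabla\chi$, we have $\|\nabla a\|_4\le C(1+\kappa)$. Hölder's inequality and Lemma 1 give
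$$\mathbb E\,\mathrm{err}(a)\le C+C(A\,\mathbb E\delta^2)^{1/2}=o(A).$$
The other terms of $\mathcal E$ are covered by Lemma 1 a), e). ∎

## D The Linear Terms

Put $S=\langle\Phi X\rangle$. Let $\eta_k^\circ=\eta_k-\mathbb E[\eta_k\mid X]$, and define the centered variable
$$S^\circ=-\frac2{\pi^2}\sum_{|k|\le\log N}\frac{\xi_k\eta_k^\circ}{|k|^2}.$$

**Lemma 5.** *We have $S=-2sA+S^\circ+S'+S''$, where $\mathbb ES'=0$, $\mathbb ES'^2=o(1)$ and $\mathbb E|S''|\le|s|\cdot o(A)$.*

*Proof.* Let $N_j$ be the number of dots in $Q_j$, and let $N_{\max}=\max_jN_j$. Note that $\mathbb Ee^{N_j}\le e^3$. We identify vectors indexed by cells with step functions.

*Step 1: the signs given the dots.* Given the dots, the law of $\omega$ is proportional to $e^{\mathcal L(\omega)}$, where
$$\mathcal L(\omega)=\sum_jN_j\log\big(1+s(\omega_j-\bar\omega)\big).$$
Since $\sum_jN_j=N$, on $[-1,1]^N$ we have
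$$\partial_j\mathcal L=s(N_j-1)+O(s^2(1+N_j)),\qquad \partial_i\partial_j\mathcal L=O(s^2N_{\max}/N)\quad(i\ne j).$$
Let $q_j$ be the conditional mean of $\omega_j$ given the dots and the other signs. Then
$$q_j=\tanh\Big(\frac12\int_{-1}^1\partial_j\mathcal L\,d\omega_j\Big)=sM_j+O\big(s^2(1+N_j)^2\big),\qquad M_j=N_j-1. \tag{7}$$

As in [18], the residuals $\omega_j-q_j$ are nearly orthogonal given the dots. Indeed, $\omega_i-q_i$ is orthogonal to every function that does not depend on $\omega_i$. For $j\ne i$, the residual $\omega_j-q_j$ is within $O(s^2N_{\max}/N)$ of such a function. Their conditional covariance matrix therefore has norm at most $C(1+s^2N_{\max})$. For any $f$ determined by the dots,
$$\mathbb E\big[\langle f(\omega-q)\rangle^2\mid\text{dots}\big]\le C(1+s^2N_{\max})\|f\|_2^2/N. \tag{8}$$

*Step 2: the centered remainder.* Put $\Phi_1=-2\sum_{|k|\le\log N}\hat\mu_ke_k/\Lambda_k$. Since $\Phi$ and $\Phi_1$ have mean zero,
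$$S=\langle\Phi_1X\rangle-\langle\Phi_1q\rangle+\langle\Phi q\rangle+S',\qquad S'=\langle(\Phi-\Phi_1)(\omega-q)\rangle. \tag{9}$$
The variable $S'$ is centered. Use Lemma 3 b) for $|k|\le\log N$ and Lemma 3 a) for the higher modes. This gives
$$\frac{\|\Phi-\Phi_1\|_2^2}N\le C\Big(\frac{D^2\log^2N}N+\frac D{\log^2N}\Big).$$
The right side has mean $o(1)$ and is bounded by a power of $N$. Also $s^2N_{\max}=O(1)$ unless $N_{\max}>\log^2N$, an event of probability at most $Ne^{3-\log^2N}$. Thus (8) gives $\mathbb ES'^2=o(1)$.

*Step 3: the drift.* Let $Y$ be a step function whose cell values are exchangeable. The cell integrals of $e_k$ sum to zero, so $\mathbb E\hat Y_k^2\le2\,\mathbb EY_1^2/N$. Put $\|Y\|_{-1}^2=\sum_k\hat Y_k^2/\Lambda_k$. Splitting this sum at $|k|=L$ gives
$$\mathbb E\|Y\|_{-1}^2\le CA\,\mathbb EY_1^2. \tag{10}$$
These bounds apply to $M$, $q$ and $q-sM$. By (7), their cell values have second moments $O(1)$, $O(s^2)$ and $O(s^4)$, respectively.

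Both $L\hat q_k$ and $\mathbb E[\eta_k\mid X]=sL\langle(e_k\circ P)X\rangle$ have second moment $O(s^2)$. By Cauchy–Schwarz,
$$\mathbb E|\langle\Phi_1X\rangle-S^\circ|+\mathbb E|\langle\Phi_1q\rangle|\le C|s|\sum_{|k|\le\log N}|k|^{-2}=O(|s|\log\log N).$$

For mean-zero $f$ we have $|\langle fY\rangle|\le\|\nabla f\|_2\|Y\|_{-1}$. Lemma 3 a) therefore gives
$$|\langle\Phi q\rangle+2s\langle gM\rangle|\le2\sqrt D\,\|q-sM\|_{-1}+2|s|\delta\|M\|_{-1}.$$
By (10) and Lemma 4, the right side has mean $|s|\cdot o(A)$.

Finally, $\langle gM\rangle$ is obtained from $\int g\,d\mu=\|\nabla g\|_2^2$ by replacing each $g(x_i)$ with the average of $g$ over its cell. Taylor's formula gives
$$\big|\langle gM\rangle-\|\nabla g\|_2^2\big|\le\sqrt2\,\|1+M\|_2\|\nabla g\|_2+\kappa .$$
This has mean $O(\sqrt A)$, so Lemma 4 gives $\mathbb E|\langle gM\rangle-A|=o(A)$. Substituting in (9) completes the proof. ∎

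The TV loss is exactly affine in $\theta$. Since $r\ge2$, every pixel has normalized predicted mass at most $3/(2n)\le1/N$. The overlap of the two normalized maps is therefore the predicted mass of the occupied pixels. Hence
$$\ell_{TV}(\mathbf z,f_\theta(X))=\text{const}-\frac{\sqrt N}n\,\theta\zeta,\qquad \zeta=N^{-1/2}\sum_{p:\,\mathbf z_p\ge1}X_p. \tag{11}$$
When $s=0$, independence of the image and the dots gives $\mathbb E\zeta=0$.

**Lemma 6.** *The pair $(-2\pi S^\circ,\zeta-\mathbb E\zeta)$ converges to $(Z,G)$ in distribution, with convergence of second moments.*

*Proof.* Let
$$\zeta^\circ=N^{-1/2}\sum_i\big(X(x_i)-\mathbb E[X(x_i)\mid X]\big).$$
Given $X$, resampling one dot changes $\zeta-\zeta^\circ$ by at most $4N^{-1/2}$. There is no change unless its old or new pixel contains another dot, which has probability at most $3/r^2$. The Efron–Stein inequality gives $\operatorname{Var}(\zeta-\zeta^\circ\mid X)=O(r^{-2})$.

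With $p_\pm=(1+s(\pm1-\bar\omega))/n$, we also have
$$\mathbb E[\zeta\mid X]=\frac{n(1-\bar\omega^2)}{2\sqrt N}\big((1-p_-)^N-(1-p_+)^N\big).$$
This is an $O(|s|\sqrt N)$-Lipschitz function of $\bar\omega$, so its variance is $O(s^2)$. Thus $\zeta-\mathbb E\zeta-\zeta^\circ\to0$ in $L^2$.

Put
$$h=\frac4\pi\sum_{|k|\le\log N}\frac{\xi_ke_k}{|k|^2},\qquad V_N=\|h\circ P\|_2^2=\frac{16}{\pi^2}\sum_{|k|\le\log N}\frac{\xi_k^2}{|k|^4}.$$
By (F1) and the central limit theorem, any fixed finite set of the $\xi_k$ converges to independent standard normals. Since $\sum|k|^{-4}<\infty$, it follows that $V_N\to V$ in distribution and $\mathbb EV_N\to\mathbb EV$.

Given $X$, the pair $(-2\pi S^\circ,\zeta^\circ)$ is the centered, normalized sum of the independent vectors $(h(x_i),X(x_i))$. Its conditional variances are $(1+O(|s|))V_N$ and $(1+O(|s|))(1-\bar\omega^2)$. Its conditional covariance is $\langle(h\circ P)X\rangle+O(|s|\sqrt{V_N})$. By (F2) and Cauchy–Schwarz,
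$$\mathbb E|\langle(h\circ P)X\rangle|=O(\log\log N/L),\qquad \mathbb E\|h\|_\infty=O(\log\log N).$$
So the covariance tends to zero in probability, and the conditional Lindeberg condition holds in probability. The limit is $(\sqrt V G',G)$. Taking expectations of the conditional variances gives convergence of second moments. ∎

## E Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use the convexity method for minimizers [19]. Subscripts $m$ refer to training images. Substitute $\theta=t/(\sqrt K\log N)$, and let $\hat t$ and $t^*$ correspond to $\hat\theta$ and $\theta^*$. Then $t^*$ is bounded and $\Delta=\hat t-t^*$.

*Step 1: the rescaled objective.* Multiply the training objective by $4\pi\log N/\lambda_1$. By Lemma 2 and (11), up to a constant it becomes
$$R(t)-2tY+e(t),$$
where
$$R(t)=4\pi\log N\sum_m\big(F_m(\theta)-F_m(0)-\theta S_m\big),\qquad Y=\frac1{\sqrt K}\sum_m(-2\pi S_m+\beta\zeta_m),$$
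and $\sup|e|\le4\pi K\log N/r^2\to0$. The function $R$ is convex. For $|t|\le\sqrt{K\log N}$, Lemma 3 c) gives
$$|R(t)-t^2|\le\frac{t^2}{KA}\sum_m\Big(2\mathcal E_m+4\tau\|v_m\|_2^2+\big|\|v_m\|_2^2-A\big|+\varepsilon_0\Big). \tag{12}$$
By Lemmas 1 and 4, each summand has mean $o(A)$. Thus $R(t)\to t^2$ in probability, uniformly on bounded intervals, however $K$ varies.

*Step 2: locating the minimizer.* Fix $T_1>0$ and $0<a<1$. With probability tending to one,
$$\sup_{|t|\le T_1+1}|R(t)-t^2|+\sup|e|<a^2/2 .$$
On this event,
$$\min(|\hat t|,|Y|)\le T_1\quad\Longrightarrow\quad|\hat t-Y|\le a. \tag{13}$$
To see this, suppose first that $|\hat t|\le T_1$ and $|\hat t-Y|>a$. Moving $\hat t$ a distance $a$ toward $Y$ reduces $t^2-2tY$ by at least $a^2$, which contradicts minimality. Suppose next that $|Y|\le T_1$. The convex function $R(t)-2tY$ exceeds its value at $Y$ by more than $2\sup|e|$ at both points $Y\pm a$. By convexity it does so beyond these points as well, so $|\hat t-Y|\le a$.

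*Step 3: the law of $Y$.* Convergence in distribution with second moments is convergence in $W_2$ [20, Theorem 6.9]. By Lemmas 5 and 6, we can therefore couple each pair
$$\big(-2\pi(S_m^\circ+S_m'),\ \zeta_m-\mathbb E\zeta\big)$$
with a copy of $(Z,G)$ at $L^2$ distance $o(1)$, independently over $m$. The coupling errors are centered, so their sum divided by $\sqrt K$ is also $o(1)$ in $L^2$. The terms $S_m''$ contribute $\sqrt K|s|\cdot o(A)=o(1)$ in $L^1$. The terms $-2sA$ contribute exactly $t^*$. With $b=\beta\sqrt K\,\mathbb E\zeta$, we obtain
$$Y-t^*=Z_K+\beta G+b+(1+\beta)\,o_{\mathbb P}(1). \tag{14}$$

*Step 4: conclusion.* Let $\bar V$ be the average of the $K$ copies of $V$. Given $\bar V$, the variable $Z_K+\beta G$ is centered normal with variance $\bar V+\beta^2$. Use Jensen's inequality and keep only the two modes with $|k|=1$:
$$\mathbb E\bar V^{-1/2}\le\mathbb EV^{-1/2}\le\frac\pi4\,\mathbb E\big(G_{(1,0)}^2+G_{(0,1)}^2\big)^{-1/2}=\frac\pi4\sqrt{\frac\pi2}.$$
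The density of $Z_K+\beta G$ is therefore at most $\min\{\pi/8,\,1/(\sqrt{2\pi}\beta)\}\le C/(1+\beta)$. Hence the error in (14) changes the distribution function by $o(1)$, uniformly.

Applying (13) and letting $a\downarrow0$ proves the first claim of c). Increasing the variance of a centered normal variable or shifting it cannot increase its probability of lying in $[-T,T]$, which proves the second claim. The density bound $\pi/8$ gives a). When $\lambda_2=0$, the variables $Y$ are tight, so (13) gives $\hat t-Y\to0$ in probability. Together with (14) and the density bound, this proves b). ∎

**Proof of Theorem 3.** When $\theta^*=0$, the image is independent of the dots, so $\mathbb ES=0$. By Lemmas 1, 3 and 4, uniformly for $|\theta|\le\tau$,
$$\mathbb EF(\theta)-\mathbb EF(0)=(1+o(1))A\theta^2 .$$
The convex function $\mathbb EF$ is therefore minimized at $0$ and is monotone on each side of $0$. By Lemma 2,
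$$\big|\operatorname{Exc}(\theta)-\big(\mathbb EF(\theta)-\mathbb EF(0)\big)\big|\le2r^{-2}.$$

For a), fix $T'>T$. Since $r^{-2}=o(1/(K\log N))$, for large $N$ every $|\theta|>T'/(\sqrt K\log N)$ has $\operatorname{Exc}(\theta)>T^2/(4\pi K\log N)$. Apply Theorem 2 a) and let $T'\downarrow T$.

For b), Theorem 1 gives $\tilde\theta=O_{\mathbb P}((KN)^{-1/2})$. Substituting this in the two displays proves the claim. ∎
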